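# Spiral Waves in a Resting Heart Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fibrillation is commonly attributed to rotating waves in excitable tissue. In the heart model that Abbas, Jang, Jiang and Mangharam use to verify defibrillators, resting cells only exchange charge, through horizontal and vertical conductances that may vary from cell to cell. We ask whether this resting tissue can carry a rotating wave by itself, and for how many turns. The number of turns is measured by the largest ratio $Q_N$ of frequency to damping, over all positive conductances on an insulated $N\times N$ grid. General results on Markov generators give $Q_N=O(N^2)$. We prove that
$$cN\le Q_N\le Ne^{C\sqrt{\ln N}}$$
for large $N$, so the growth exponent is exactly one. The lower bound is a square logarithmic spiral. The upper bound limits how long a driftless planar walk can avoid its own past. The results concern the model: the spiral uses conductances of unrestricted contrast.

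## 1. Introduction

An Implantable Cardioverter Defibrillator (ICD) detects arrhythmias from the peaks of a voltage signal, the electrogram. Verifying one in closed loop requires a heart model that produces this signal. Abbas et al. [1] use an $N\times N$ grid of hybrid automata. While all cells are at rest, their voltages obey a linear equation $\dot V=AV$, whose conduction constants may vary across the tissue. To place the closed loop in the class of STORMED hybrid systems, they treat this flow as a combination of real exponentials.

This suggests a question. *Can the model oscillate while no cell is excited, and if so, for how many beats?* A mode with eigenvalue $\lambda$ makes $|\mathrm{Im}\,\lambda|/(2\pi|\mathrm{Re}\,\lambda|)$ turns per decay time. So we seek the supremum $Q_N$ of $|\mathrm{Im}\,\lambda|/|\mathrm{Re}\,\lambda|$.

Earlier work bounds this ratio for general Markov generators. With $n$ states it is at most $\cot(\pi/n)$, by Dmitriev and Dynkin [6], and Kellogg and Stephens [9] refine this using cycle lengths. Barato and Seifert [3] conjectured a bound in terms of the length and thermodynamic affinity of cycles, which Ohga, Ito and Kolchinsky [13] proved. Recent bounds involve winding numbers [11] or entropy production [8]. Affinity and entropy production are unbounded over our class, and we know of no earlier bound on $Q_N$ below order $N^2$. Planarity alone cannot improve it: for even $N$, a directed Hamiltonian cycle of the grid attains $\cot(\pi/N^2)$.

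The additional structure of $A$ is that each cell weighs opposite neighbors equally. It therefore generates a *balanced* random walk, a class studied mainly in random environments [4, 12].

Our first contribution is a choice of conductances, on the insulated grid, with a spiral mode that lasts for order $N$ turns. The conductances are positive, but we do not bound their ratios. Our second contribution is that no conductances give more than $N^{1+o(1)}$ turns. A factor $e^{O(\sqrt{\ln N})}$ separates the two bounds. We also note that the resting flow need not be definable in the real exponential field, and repair that step of [1].

Three ideas are adapted from elsewhere. The spiral is a lattice relative of the control representations of motion by curvature [10, 14]. The use of a bounding rectangle's perimeter as a measure of progress comes from bootstrap percolation [2]. The weighted choice of a base point in Section 6 is in the spirit of Zalcman's lemma [15].

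**Organization.** Section 2 introduces balanced walks. Section 3 states the main theorem and its consequences for the heart model. Section 4 constructs the spiral, and Sections 5 and 6 prove the upper bound.

## 2. Balanced generators and walks

### 2.1 Generators and coherence

**Definition 1.** Let $\Lambda=\{1,\dots,N\}^2$ and $a,b:\Lambda\to(0,\infty)$. The *balanced generator* with conductances $a,b$ is
$$Af(x)=a(x)\,[f(x+e_1)+f(x-e_1)-2f(x)]+b(x)\,[f(x+e_2)+f(x-e_2)-2f(x)].\tag{1}$$
The boundary is *insulated*: a missing neighbor is replaced by $x$ itself. The *coherence* of a nonzero eigenvalue $\lambda$ is $|\mathrm{Im}\,\lambda|/|\mathrm{Re}\,\lambda|$. Its supremum over all $a,b,\lambda$ is denoted $Q_N$.

By Gershgorin's theorem, nonzero eigenvalues have negative real part.

### 2.2 The unfolded walk

Let $j\mapsto\bar j$ be the $2N$-periodic map from $\mathbb Z$ to $\{1,\dots,N\}$ that fixes $1,\dots,N$ and satisfies $\overline{1-j}=\bar j$. Applied to both coordinates, it *folds* $\mathbb Z^2$ onto $\Lambda$. We extend functions from $\Lambda$ to $\mathbb Z^2$ by composing with the fold. Then (1) holds on $\mathbb Z^2$ with no boundary convention.

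Let $X_t=(X^1_t,X^2_t)$ be the right-continuous walk on $\mathbb Z^2$ with this generator. We write $\mathbb E_\sigma,\mathbb P_\sigma$ for conditioning on the past at a stopping time $\sigma$. Two elementary facts are used throughout.

- The processes $X^1$, $X^2$ and $X^1X^2$ are martingales.
- Two lattice paths in a rectangle share a site if their endpoints alternate along its boundary. In particular, a left–right crossing meets every top–bottom crossing.

An *$\ell$-return after $\sigma$* is a time $t$ such that $\bar X_t=\bar X_s$ for some $s\in[\sigma,t-\ell]$. The next two lemmas force returns. Their proofs are in the Appendix.

**Lemma 2.** *Let $\Gamma\subset\mathbb Z^2$ be finite and connected, with bounding rectangle $B$ of width at most $W$ and height at most $H$. Let $y\in B$ be at distance at least $\delta W>0$ from both vertical sides and at least $\delta H>0$ from both horizontal sides. Then the walk from $y$ hits $\Gamma$ before leaving $B$ with probability at least $\delta^2$.*

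**Lemma 3.** *Suppose $X_\sigma$ lies in a band of $n$ consecutive rows, or of $n$ consecutive columns. Let $\nu$ be the first time after $\sigma$ at which the walk leaves the band or makes an $\ell$-return. Then*
$$\mathbb E_\sigma(\nu-\sigma)\le(1+n^2)(3+\ln 2N)\,\ell .$$

## 3. Heart model

In [1], a cell stays at rest (Phase 4) until its voltage exceeds a threshold $V_{th}$. The resting equation is $\dot V=AV$, with $A$ as in (1), $a=1/R_h$ and $b=1/R_v$. We take that equation as written, with each cell having its own $R_h$ and $R_v$. It does not specify the boundary, which we take to be insulated. Up to a constant, the electrogram between electrodes $p_0,p_1\in\mathbb R^2\setminus\Lambda$ is
$$s(t)=\sum_{x\in\Lambda}\Big(\frac1{\|x-p_0\|}-\frac1{\|x-p_1\|}\Big)\dot V(x,t).$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $N$,*
$$cN\le Q_N\le Ne^{C\sqrt{\ln N}}.$$

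The two bounds are Theorems 7 and 11 below.

**Corollary 5.** *There is $c'>0$ with the following property. For all large $N$ and any $\omega>0$, there are positive conductances and a solution of $\dot V=AV$ that stays below $V_{th}$, such that for almost every pair of electrodes $s(t)$ is a nonzero damped sinusoid of angular frequency $\omega$. The first $c'N$ peaks of $|s|$ are each at least half as high as the first.*

*Proof.* Take $Af=\lambda f$ with coherence $Q\ge cN/2$, and scale $A$ so that $\mathrm{Im}\,\lambda=\omega$. For a constant $V_0<V_{th}$ and small $\eta>0$, the solution $V=V_0+\eta\,\mathrm{Re}(e^{\lambda t}f)$ stays below threshold.

The function $F(p)=\sum_xf(x)/\|x-p\|$ is real-analytic on the connected set $\mathbb R^2\setminus\Lambda$. It is unbounded, hence nonconstant, so $F(p_0)\ne F(p_1)$ almost everywhere. Finally,
$$s(t)=\eta\,\mathrm{Re}\big[\lambda e^{\lambda t}(F(p_0)-F(p_1))\big],$$
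and consecutive peaks of $|s|$ have ratio $e^{-\pi/Q}$. ∎

The corollary does not assert that these peaks exceed the sensing floor of any particular device.

**Proposition 6.** *If $A$ has a non-real eigenvalue, its flow is not definable in $\mathcal L_{\exp}=(\mathbb R,<,+,\cdot,\exp)$ on any open time interval. This happens for $N=2$ with conductances arbitrarily close to uniform.*

*Proof.* From $e^{tA}f=e^{\lambda t}f$ and $\exp$ one defines the sine on an interval. Bianconi [5] proved that no restriction of the sine to a nonempty open interval is definable in $\mathcal L_{\exp}$.

For $N=2$, put $(a,b)=(u,v)$ on one diagonal and $(a,b)=(v,u)$ on the other, with $u\neq v$. Then $A$ is a circulant, and $-(u+v)\pm i(u-v)$ are eigenvalues. ∎

So the o-minimality step for the heart model in [1] needs a larger structure. Executions there have bounded duration, on which the entries of $e^{tA}$ are restricted analytic functions. The o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7] therefore suffices for that step.

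## 4. A spiral mode

**Theorem 7.** *$Q_N\ge cN$ for an absolute constant $c>0$ and all sufficiently large $N$.*

We first allow each cell to conduct along one axis only, and restore positivity at the end.

### 4.1 Segments and phases

Center the grid at the origin. Put $T=4\lfloor N/400\rfloor$ and $r=(N-1)/2-T$, so that $r\ge48T$. The *frame* consists of the cells with $\|x\|_\infty>r$. For each *depth* $t\in\{1,\dots,T\}$, let $S_{0,t}$ be the segment of grid cells
$$(\xi,\ r+t),\qquad -(r+2t+1)<\xi<r+\lceil t/2\rceil .$$
Let $S_{n,t}$, for $n\in\mathbb Z/4$, be its image under $n$ clockwise quarter turns.

These segments partition the frame. Indeed, a corner cell $(r+j_1,r+j_2)$ with $j_1,j_2\ge1$ lies in $S_{0,j_2}$ exactly when $j_2>2j_1$, and in $S_{1,j_1}$ exactly when $j_2\le 2j_1$.

Let $P$ be the discrete-time walk that steps along the axis of its current segment, in either direction with probability $1/2$. It stays put when it would leave the grid. It can exit $S_{n,t}$ in two ways:

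- *forward*, into $S_{n+1,\lceil t/2\rceil}$;
- *backward*, into $S_{n-1,2t+1}$, provided $t<T/2$.

In particular it never leaves the frame.

Give every cell of $S_{n,t}$ the phase
$$\theta=\frac\pi2\Big(n+\log_2\big(t+\tfrac12\big)\Big)\pmod{2\pi}.$$
Both exits advance the phase. The increment is $\alpha=\frac\pi2\log_2(1+\beta)$, where $\beta=\frac1{2t+1}$ or $\frac3{2t+1}$ for a forward exit, according as $t$ is even or odd, and $\beta=\frac1{4t+2}$ for a backward exit. Hence
$$\frac1{4T}\le\alpha\le\min\Big(\frac\pi2,\frac{3.5}t\Big).\tag{2}$$

### 4.2 Outward drift

Large increments of phase cause damping, so we need the walk to avoid small depths. An *entry* is a cell at which the walk can arrive from another segment. Up to rotation it has the form $(r+j_1,r+j_2)$, and we call $k=j_1+j_2$ its *rank*. The forward and backward exits from depth $t$ lead to ranks $t+\lceil t/2\rceil$ and $3t+1$ respectively. Every entry has $2\le k\le3T/2$ and depth at least $k/3$.

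**Lemma 8.** *Start at an entry of rank $k$, and let $k'$ be the rank of the first cell reached outside its segment. Put $U(k)=1/k+k/T^2$. Then $k'\ge k/2$ and*
$$\mathbb E\,U(k')\le U(k)-\frac1{2k^2}+\frac3{T^2}.$$

*Proof.* Let $t$ be the depth of the entry. If it is reached by a forward exit, then $t\le T/2$ and $k\in\{3t-1,3t\}$. When $t<T/2$, it lies within two steps of its own backward exit. If it is reached by a backward exit, then $k=(3t-1)/2$, and it lies one step from its own forward exit. In every case $k'\ge k/2$.

*Case 1: the entry is reached forward and $t=T/2$.* Then $k'=3T/4$ and $kk'\ge T^2$, so $U(k')\le U(k)$. This suffices because $k\ge T$.

*Case 2: all other entries.* When a segment has two exits, they are at least $2r$ apart. By gambler's ruin, the walk takes the near exit with probability at least $1-1/r$, and then $k'\in\{k+1,k+2\}$. Thus $\mathbb Ek'\le k+3$. Since $k\ge2$ and $k/r\le1/32$, we also have
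$$\mathbb E\frac1{k'}-\frac1k\le-\frac{1-1/r}{k(k+1)}+\frac1{rk}\le-\frac1{2k^2}.\qquad ∎$$

### 4.3 From phases to an eigenvalue

*Proof of Theorem 7.* For $\gamma\ge0$, put $z_\gamma(\alpha)=\cos\alpha+\gamma\sin\alpha$. For frame cells $x,y$, let $K_\gamma(x,y)$ be the probability that the walk from $x$ leaves its segment at $y$, multiplied by $z_\gamma$ of the phase increment. By (2), $K_\gamma$ is nonnegative and $K_0$ has spectral radius less than $1$.

**(Damping.)** We claim that $K_\gamma$ has spectral radius at least $1$ for $\gamma=8400/T$. From an entry of rank $k$, (2) gives
$$z_\gamma(\alpha)\ge1-\frac{61}{k^2}+\frac{1200}{T^2}.$$
Let $u=\max(0,1-200\,U(k))$ on entries, and $u=0$ elsewhere. Write $u'$ for its value at the exit. Where $u>0$, Lemma 8 and $0\le u'\le1$ give
$$K_\gamma u\ge u+\frac{39}{k^2}-\frac{600}{T^2}+\frac{1200}{T^2}\,\mathbb Eu'.$$
If $k\le T/4$, then $39/k^2\ge600/T^2$. If $k>T/4$, then $k'\ge T/8$, so $u'\ge1/2$ for large $T$. Hence $K_\gamma u\ge u$ with $u\ne0$, which proves the claim.

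By continuity and the Perron–Frobenius theorem, there are $\gamma\in(0,8400/T]$ and a nonzero $\psi\ge0$ with $K_\gamma\psi=\psi$.

**(Eigenvector.)** Let $\alpha_{xy}$ be the phase increment of a step, which is zero within a segment. Conditioning on the first step gives
$$\psi(x)=\sum_yP(x,y)\,z_\gamma(\alpha_{xy})\,\psi(y).$$
Put $f=e^{i\theta}\psi$. Since $e^{i\alpha}-z_\gamma(\alpha)=(i-\gamma)\sin\alpha$,
$$(P-I)f(x)=(i-\gamma)\,m(x)f(x),\qquad m(x)=\frac{\sum_yP(x,y)\sin(\alpha_{xy})\,\psi(y)}{\psi(x)}\ge0 .$$
Where $\psi(x)=0$, both sides vanish, and we set $m(x)=1$.

**(Positivity.)** On the cells outside the frame, let $P$ step horizontally and put $m=1$. The frame is closed under $P$, so the polynomial $\det(P-I-\lambda\,\mathrm{diag}\,m)$ vanishes at $\lambda=i-\gamma$.

At least one endpoint of every exit step has $m>0$. So every cell can reach a cell with $m>0$, and the maximum principle shows that the polynomial is nonzero at $\lambda=1$.

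Let $P_\eta$ use the other axis with probability $\eta$ at each step. Then $\mathrm{diag}(m+\eta)^{-1}(P_\eta-I)$ is a balanced generator with positive conductances. By Hurwitz's theorem it has an eigenvalue tending to $i-\gamma$ as $\eta\downarrow0$. Thus $Q_N\ge T/8400$. ∎

## 5. Exit times from boxes

This section and the next apply to every balanced generator. Along the walk, a coherent eigenfunction acts as a clock, and returning to an old site spoils that clock. We show that the walk must therefore leave small boxes quickly.

Let $Af=\lambda f$. After scaling and conjugating, $\lambda=i-\gamma$ and $\max|f|=1$, so the coherence is $1/\gamma$. We may assume $\gamma\le1$. Take $N$ large and put
$$\mu=e^{-\sqrt{\ln N}},\quad \delta=\mu^3,\quad K=1600\,\delta^{-2},\quad L=3K^2,\quad \varepsilon=\frac1{800L^2K}.$$
We write $F\lesssim G$ if $F\le e^{C\sqrt{\ln N}}G$ for an absolute constant $C$.

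### 5.1 The eigenfunction as a clock

Define the *defect* $d(y)=1-|f(y)|^2+\gamma$. Start the walk at a site $x$ with $Kd(x)\le1/2$, and call a site $y$ *good* if $d(y)\le Kd(x)$. Let $\rho$ be the first time at which the walk is not at a good site, capped at $1$.

The process $M_t=e^{-\lambda t}f(X_t)$ is a martingale. Put $Z_t=2M_{t\wedge\rho}$. On $[0,1]$, the process $e^{2\gamma}+\gamma-|M_t|^2$ is a supermartingale that dominates $d(X_t)$. Since $e^{2\gamma}\le1+7\gamma$, we obtain
$$\mathbb P(\rho<1)\le8/K,\qquad \mathbb E|Z_1-Z_0|^2\le28\,d(x).\tag{3}$$
Moreover, if $s<t<\rho$ and $\bar X_s=\bar X_t$, then
$$|Z_t-Z_s|\ge2|f(X_s)|\sin(t-s)\ge t-s.\tag{4}$$

For stopping times $\sigma\le\tau$, let $c(\sigma,\tau)$ be the length of $[\sigma,\tau]\cap[0,\rho\wedge\varepsilon]$, and define
$$g(\sigma,\tau)=c(\sigma,\tau)-8\delta^{-2}\varepsilon\,\mathbf 1_{\{\sigma<\rho\le\tau\}},\qquad v(\sigma,\tau)=|Z_\tau-Z_\sigma|^2+\gamma\,c(\sigma,\tau).$$
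Thus $g$ is elapsed time with a penalty for reaching $\rho$, and $v$ measures the error of the clock. Over consecutive intervals $g$ is additive, and $v$ is additive in conditional expectation.

A *box* is a product of two finite integer intervals. Let $q(n)$ be the least constant such that
$$\mathbb E_\sigma\,g(\sigma,\tau)\le\sqrt{q(n)\,\mathbb E_\sigma\,v(\sigma,\tau)}$$
for every finite stopping time $\sigma$ and every box $R\ni X_\sigma$ that is chosen at time $\sigma$ and has at most $n$ sites. Here $\tau$ is the exit time from $R$ after $\sigma$. Since $g\le c\le\varepsilon$, we have $q(n)\le\varepsilon/\gamma<\infty$. Also $q(n)=0$ for $n<1$.

### 5.2 Recursion over scales

**Lemma 9.** *For all $n\ge1$,*
$$q(n)\le288\,\delta^{-8}+24\mu^{-1}q(900\mu^2n)+160\mu^{-2}q(27\mu^4n).$$

*Proof.* Condition on the past at $\sigma$. Let $R$ have $W$ columns and $H$ rows, and put $S=\mathbb E_\sigma v(\sigma,\tau)$. We may assume that $\sigma<\rho$, $S>0$ and $\mathbb P_\sigma(\rho\le\tau)\le\delta^2/8$, since otherwise $\mathbb E_\sigma g\le0$. Put $\ell=6\sqrt S/\delta$.

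Measure horizontal distances in units of $W$ and vertical distances in units of $H$. Let $\Gamma_t$ be the set visited during $[\sigma,t]$, and $B_t$ its bounding rectangle. A site of $B_t$ is *deep* if its distance from all four sides is at least $\delta$.

An *alarm* is a time $t\ge\sigma+\ell$ that is an $\ell$-return after $\sigma$, or at which $X_t$ is deep in $B_{t-\ell}$. Let $\nu$ be the first alarm, capped at $\tau$.

**(Alarms are unlikely.)** By Lemma 2, an alarm before $\tau$ yields an $\ell$-return before $\tau$ with conditional probability at least $\delta^2$. Unless $\rho\le\tau$, such a return forces $\sup_{[\sigma,\tau]}|Z-Z_\sigma|\ge\ell/2$, by (4). Doob's inequality gives
$$\mathbb P_\sigma(\nu<\tau)\le\delta^{-2}\big(\delta^2/8+4S/\ell^2\big)\le1/4.$$
By Cauchy–Schwarz, every stopping time $\nu'\in[\nu,\tau]$ therefore satisfies
$$\mathbb E_\sigma\,g(\nu',\tau)\le\tfrac12\sqrt{q(n)S}.\tag{5}$$

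**(Narrow boxes.)** If $\min(W,H)<1/\delta$, Lemma 3 gives $\mathbb E_\sigma g(\sigma,\nu)\le\delta^{-3}\ell$. Together with (5), this implies (6) below. So assume $W,H\ge1/\delta$. Every step then has length at most $\delta$.

**(Rounds.)** We divide the walk into rounds, beginning at $\sigma$. A round starts at a time $t<\nu$ with a *pause* until $t'=t+\ell$. If $t'\ge\nu$, we stop at $\nu$.

If the half-perimeter of $B_{t'}$ exceeds that of $B_t$ by at least $\delta$, the round ends at $t'$. This happens at most $2/\delta$ times.

Otherwise each side of $B_{t'}$ is within $\delta$ of the corresponding side of $B_t$. As $X_{t'}$ is not deep in $B_t$, it lies at distance less than $\delta$ from the line through some side of $B_t$. By symmetry, say the right side. The round then ends with one of two kinds of *run*. Write $D=(D^1,D^2)$ for the displacement from $X_{t'}$.

- *Corner run.* If the height of $X_{t'}$ is within $2\mu$ of the top or bottom of $B_t$, run until $\|D\|_\infty\ge14\mu$.
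- *Side run.* Otherwise, run until $|D^1|\ge4\delta$ or $|D^2|\ge\mu$.

For counting, we let the last run finish even if it passes $\nu$ or $\tau$. The walk then stays within $15\mu$ of $R$.

**(Counting corner runs.)** Orient the axes so that the corner is the upper right one. The run starts within $3\mu$ of the top and right sides of $B_{t'}$. Since $D$ has mean zero, the expected growth of the half-perimeter is at least
$$\mathbb E(D^1)_++\mathbb E(D^2)_+-6\mu=\tfrac12\,\mathbb E\big(|D^1|+|D^2|\big)-6\mu\ge\mu.$$
The half-perimeter never exceeds $3$. So the expected number of corner runs is at most $3/\mu$.

**(Counting side runs.)** A side run that ends horizontally stays between the top and bottom of $B_t$, with margin at least $\mu$. We claim that one of its two horizontal exits, determined at time $t'$, cannot be completed before $\nu$.

If $B_t$ has width at least $3\delta$, the left exit passes through a deep site of $B_t$. If $B_t$ is narrower, the two exits lie on opposite sides of it. They cannot both be reachable while avoiding $\Gamma_t$, because $\Gamma_t$ crosses $B_t$ from top to bottom. This proves the claim.

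The other horizontal exit has probability at most $5/9$, since $D^1$ has mean zero and $|D^1|\le5\delta$. So with probability at least $4/9$, a side run either is the last run or ends with $|D^2|\ge\mu$.

By orthogonality of martingale increments, the expected sum of $\|D\|^2$ over all runs is at most $8$. Hence the expected number of side runs is at most $\frac94(1+8\mu^{-2})\le20\mu^{-2}$. The expected number of rounds is then at most $3/\delta$.

**(Summation.)** Now cut the runs at $\tau$. A corner run ends on exit from a box with at most $900\mu^2n$ sites. A side run ends on exit from a box with at most $(9\delta W)(3\mu H)\le27\mu^4n$ sites.

Each pause contributes at most $\ell$ to $g$. Apply the definition of $q$ to each run, and sum by Cauchy–Schwarz and the additivity of $v$. Using (5) for the remaining interval, we get
$$\mathbb E_\sigma g(\sigma,\tau)\le\delta^{-3}\ell+\sqrt{\big(3\mu^{-1}q(900\mu^2n)+20\mu^{-2}q(27\mu^4n)\big)S}+\tfrac12\sqrt{q(n)S}.\tag{6}$$
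Divide by $\sqrt S$ and take the supremum over $\sigma$ and $R$. Absorbing the last term into the left side and squaring proves the lemma. ∎

**Corollary 10.** *$q(n)\lesssim\sqrt n$ for $n\le16N^2$.*

*Proof.* Let $\Phi_k=\sup\{q(n)/\sqrt n:0<n<\mu^{-k}\}$. Then $\Phi_0=0$. For $\mu\le1/900$, Lemma 9 gives
$$\Phi_{k+1}\le288\,\delta^{-8}+1600\,\Phi_k.$$
Only $O(\sqrt{\ln N})$ iterations are needed. ∎

## 6. Bounding the coherence

**Theorem 11.** *$Q_N\le Ne^{C\sqrt{\ln N}}$ for an absolute constant $C$ and all sufficiently large $N$.*

The speed of the walk can vary arbitrarily from site to site, so the starting point and the box must be chosen together.

*Proof.* A *shape* is a pair $(w,h)$ with entries in $\{1,\dots,2N\}\cup\{\infty\}$. Its *size* is $\sqrt{w^*h^*}$, where $w^*=\min(w,3N)$ and $h^*=\min(h,3N)$. A shape with $j$ infinite entries *holds* a site $y$ if the walk from $y$ satisfies
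$$\mathbb P\big(|X^1_t-y^1|<w\text{ and }|X^2_t-y^2|<h\text{ for all }t\le(j+1)\varepsilon\big)\ge\frac{j+1}4 .$$

Choose a site $x$ and a shape $(w,h)$ holding it so as to minimize $d(x)\sqrt{w^*h^*}$. The shape $(\infty,\infty)$ holds a site where $|f|=1$, so the minimum is at most $3N\gamma$. It therefore suffices to prove
$$d(x)\sqrt{w^*h^*}\gtrsim1.\tag{7}$$

This is immediate if $Kd(x)>1/2$. Otherwise start the walk at $x$ and use Section 5. By (3), (4) and Doob's inequality,
$$\mathbb P(\text{an $\ell$-return occurs before }\rho)\le112\,d(x)/\ell^2.\tag{8}$$

**Case 1: $\min(w,h)<L$.** With probability at least $1/4$, the walk stays in a band of fewer than $2L$ rows or columns until time $\varepsilon$. Choose $\ell$ so that
$$(1+4L^2)(3+\ln2N)\,\ell=\varepsilon/8.$$
By Lemma 3 and Markov's inequality, an $\ell$-return occurs by time $\varepsilon$ with probability at least $1/8$. By (3), one occurs before $\rho$ with probability at least $1/10$. Then (8) gives $d(x)\gtrsim1$, and (7) follows.

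**An escape estimate.** From now on $w,h\ge L$. If an entry is infinite, assume by symmetry that $w=\infty$. Put $|D|_*=\max(|D^1|/w,|D^2|/h)$ for a finite shape, and $|D|_*=|D^2|/h^*$ if $w=\infty$.

Fix $t_0\le3\varepsilon$, and let $\tau^*$ be the first time after $t_0$ at which $|X_t-X_{t_0}|_*\ge6$. We claim that
$$\mathbb P(\tau^*\ge\rho)\le9/K.\tag{9}$$

Consider the shape $(\lceil w/L\rceil,\lceil h/L\rceil)$, or $(\infty,\lceil h^*/L\rceil)$ if $w=\infty$. Its size is less than $\sqrt{w^*h^*}/K$, so by minimality it holds no good site. From every good site, the displacement therefore reaches $1/L$ in $|\cdot|_*$ within time $2\varepsilon$, with probability at least $1/2$.

Cut the time after $t_0$ into windows, each ending after time $2\varepsilon$ or on such a displacement. Consider the windows that begin before $\tau^*\wedge\rho$. Each has conditional mean squared displacement at least $1/(2L^2)$, and during all of them $|X_t-X_{t_0}|_*\le7$. By orthogonality, their expected number is at most $200L^2$. Hence
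$$\mathbb P\big(\tau^*\wedge\rho\ge t_0+\tfrac12\big)\le800L^2\varepsilon=1/K.$$
With (3), this proves (9).

**Case 2: $w,h$ are finite.** Let $\tau$ be the exit time from the box $\{y:|y^1-x^1|<w,\ |y^2-x^2|<h\}$. The shape holds $x$, so $\mathbb Ec(0,\tau)\ge\varepsilon(1/4-8/K)$. By (9) with $t_0=0$, we have $\mathbb P(\rho\le\tau)\le9/K$. Thus
$$\mathbb Eg(0,\tau)\ge\varepsilon/8,\qquad\mathbb Ev(0,\tau)\le29\,d(x).$$
It follows that $\varepsilon^2/64\le29\,d(x)\,q(4wh)$, and Corollary 10 gives (7).

**Case 3: $w=\infty$.** Let $j\in\{1,2\}$ be the number of infinite entries, and put $t_0=(j+1)\varepsilon$. The shape $(\infty,h)$ holds $x$, while the smaller shape $(2N,h)$ does not. So with probability at least $1/4$, both of the following occur:

- $|X^2_t-x^2|<h$ for all $t\le t_0$;
- $X^1$ moves by $2N$ by time $t_0-\varepsilon$.

On this event, the folded path has crossed from column $1$ to column $N$ by time $t_0-\varepsilon$.

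Given the past at $t_0$, gambler's ruin shows that with probability $1/2$ the walk visits both heights $X^2_{t_0}\pm2h^*$ before $\tau^*$. If $h$ is finite, this later path traverses the band containing the earlier crossing, so the two meet once the first coordinate is folded. If $h=\infty$, the later path folds to a top–bottom crossing of $\Lambda$, and again the two meet.

In both cases there is an $\varepsilon$-return before $\tau^*$. By (9), one occurs before $\rho$ with probability at least $1/8-9/K\ge1/10$. Then (8) gives $d(x)\gtrsim1$, which proves (7). ∎

## 7. Conclusion

With unrestricted positive conductances and an insulated boundary, the resting tissue of the model in [1] can carry a wave for order $N$ turns, and no mode lasts more than $N^{1+o(1)}$ turns. Balance thus lowers the largest coherence on the grid from the order of the number of cells to roughly its square root. We do not know whether $Q_N=O(N)$, or how large the coherence can be when $a/b$ is confined to a physiological range.

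## Appendix

**Proof of Lemma 2.** Assume $y\notin\Gamma$, and stop the walk on $\Gamma\cup\partial B$. The sites of $\partial B\setminus\Gamma$ that it can reach all lie on one arc of $\partial B\setminus\Gamma$. Otherwise a path between two of them, avoiding $\Gamma$, would separate two boundary sites of the connected set $\Gamma$.

Since $\Gamma$ touches all four sides, this arc contains at most one corner. So it lies in two adjacent sides, say the right side $\{x^1=\xi\}$ and the top side $\{x^2=\zeta\}$. The martingale
$$\frac{(\xi-X^1_t)(\zeta-X^2_t)}{WH}$$
takes values in $[0,1]$, starts at a value at least $\delta^2$, and vanishes on the arc. Optional stopping gives the result. ∎

**Proof of Lemma 3.** Consider a band of rows. The expected number of vertical steps until exit equals the mean squared vertical displacement, which is at most $n^2$. These steps divide $[\sigma,\nu)$ into stretches, each spent in one row. It suffices to bound the conditional expected duration of each stretch by $(3+\ln2N)\ell$.

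Let a stretch start at $t_0$, and put $t_k=t_0+k\ell$. Call $k$ *alive* if the stretch has not ended by time $t_k$. The duration is at most $\ell$ times the number of alive indices.

For alive $k\ge1$, put $\Delta_k=|X^1_{t_k}-X^1_{t_{k-1}}|$. No return has occurred, so $\Delta_k\ge1$. If $\Delta_1\ge2N$, the whole folded row has been visited, and $2$ is not alive. So assume $\Delta_1<2N$.

Suppose $k\ge1$ is alive and, say, $X^1_{t_k}>X^1_{t_{k-1}}$. Let $p$ be the conditional probability that $k+1$ is alive. On that event the walk avoids $X_{t_{k-1}}$ during $[t_k,t_{k+1}]$, and it ends outside the set visited during $[t_0,t_k]$. Hence
$$X^1_{t_{k+1}}-X^1_{t_{k-1}}=\Delta_k+\Delta_{k+1}.$$
The martingale $X^1_t-X^1_{t_{k-1}}$, started at $t_k$ and stopped at zero, is nonnegative. Therefore
$$\mathbb E_{t_k}\big[\Delta_{k+1}\mathbf 1_{\{k+1\text{ alive}\}}\big]\le(1-p)\Delta_k.$$

Put $\varphi_k=2+\ln\Delta_k$ if $k$ is alive, and $\varphi_k=0$ otherwise. Using $\ln u\le u-1$ and $\varphi_k\ge2$, we get for alive $k$
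$$\mathbb E_{t_k}\varphi_{k+1}\le p\varphi_k+(1-p)-p\le\varphi_k-1.$$
So the expected number of alive indices $k\ge1$ is at most $2+\ln2N$. Adding the index $0$ completes the proof. ∎
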